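# The Limits of $(\epsilon,u)$-Adaptivity in Heavy-Tailed Bandits with a Known Optimal Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for heavy-tailed bandits usually need the order $1+\epsilon$ of a finite moment and a bound $u$ on it. Genalti et al. (2024) showed that neither can be dropped in general, and that both can be dropped if the optimal arm is *truncated non-positive*. That assumption has one inequality for each truncation threshold. We determine what survives when only the threshold zero is kept, which says that the optimal mean is at most zero and leaves the tails unrestricted.

When this inequality is tight, that is, when the optimal mean is known, one anytime algorithm attains the minimax regret for every $(\epsilon,u)$ up to a universal constant. Admitting any single optimal law with negative mean makes this impossible, so there is no weakest assumption for adaptation. For instance-dependent regret, the two parameters behave in opposite ways. For each known $\epsilon<1$, an unknown $u$ costs only a constant factor and the regret is bounded in time, but no algorithm is optimal at two values of $\epsilon$. Our main theorem characterizes all attainable pairs of worst-case and instance-dependent regret exponents, jointly over all moment orders. In particular, the instance-dependent price of minimax adaptivity is exactly $T^{\frac{1-\epsilon}{1+\epsilon}+o(1)}$.

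## 1 Introduction

A stochastic bandit with $K\ge2$ arms is a tuple $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$ of reward laws on $\mathbb R$ with means $\mu_i$. In each round $t\le T$, an algorithm selects an arm and observes an independent reward $X_t$ from its law. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $N_i(T)$ count the pulls of arm $i$. The regret is
$$R_T(\boldsymbol\nu)=T\mu^*-\mathbb E\sum_{t\le T}X_t=\sum_i\Delta_i\,\mathbb E_{\boldsymbol\nu}N_i(T).$$
Algorithms may be randomized and, unless called *anytime*, may know $T$.

In the heavy-tailed model of Bubeck et al. (2013a), every arm satisfies $\mathbb E|X|^{1+\epsilon}\le u$ for some $\epsilon\in(0,1]$. We use the *order* $\theta$ and the *scale* $\sigma_\theta$:
$$\theta=\frac{\epsilon}{1+\epsilon}\in(0,\tfrac12],\qquad \|\rho\|_\theta=\big(\mathbb E_{X\sim\rho}|X|^{1+\epsilon}\big)^{\frac1{1+\epsilon}},\qquad \sigma_\theta(\boldsymbol\nu)=\max_i\|\nu_i\|_\theta .$$
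The smallest valid $u$ is $\sigma_\theta^{1+\epsilon}$, and smaller orders allow heavier tails. We write $\gamma$ for a second order. If $\epsilon$ and $u$ are known, the worst-case regret is of order $\sigma_\theta K^\theta T^{1-\theta}$. The instance-dependent regret is of order $H_\theta\log T$, where
$$H_\theta(\boldsymbol\nu)=\sum_{i:\Delta_i>0}\Delta_i\Big(\frac{\sigma_\theta}{\Delta_i}\Big)^{1/\theta}=\sum_{i:\Delta_i>0}\Big(\frac{\sigma_\theta^{1+\epsilon}}{\Delta_i}\Big)^{1/\epsilon}.$$

Genalti et al. (2024) proved that the worst-case rate is lost if either parameter is unknown. Their algorithm AdaR-UCB nearly recovers both rates, knowing neither parameter, under a condition due to Huang et al. (2022).

**Assumption 1 (Truncated non-positivity).** *An optimal arm satisfies $\mathbb E[X\mathbb 1_{\{|X|>M\}}]\le0$ for every $M\ge0$.*

They ask whether weaker assumptions suffice. We keep only the inequality at $M=0$, and we single out its equality case.

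**Assumption 2 (Non-positive optimal mean).** $\mu^*\le0$.

**Assumption 3 (Zero optimal mean).** $\mu^*=0$. *We write $\mathcal B_0$ for the set of such $K$-armed instances.*

Assumption 2 is strictly weaker than Assumption 1, while Assumption 3 is incomparable with it. Assumption 3 covers any known value of $\mu^*$, because subtracting $\mu^*$ from the rewards at most doubles $\sigma_\theta$. Both allow the optimal arm to owe its mean to arbitrarily rare rewards, which is the mechanism behind the known impossibility results.

**Research Question 1.** *What remains of the worst-case guarantee of AdaR-UCB under Assumptions 2 and 3?*

**Research Question 2.** *What remains of its instance-dependent guarantee, and which combinations of the two can one algorithm attain?*

**Original Contributions.**

- In Section 3, we prove the lower bounds. Any algorithm with the minimax rate on $\mathcal B_0$ has linear regret on instances with $\mu^*<0$ (Theorem 2), and so no weakest assumption for adaptation exists (Corollary 3). An algorithm with the instance-dependent rate at one order pays that order's rate even on bounded rewards (Theorem 4). Our main result, Theorem 5, gives necessary and sufficient conditions for a profile of regret exponents to be attainable on $\mathcal B_0$.
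- In Section 4, we give two maximal inequalities that let plain running sums replace robust estimators.
- In Section 5, we match the lower bounds. PadSum is minimax optimal on $\mathcal B_0$ for all $(\epsilon,u)$ and attains the optimal trade-off under Assumption 2 (Theorem 8). PowSum has regret $O(H_\theta)$, uniformly in $T$, without knowing $u$ (Theorem 9). Challenger attains every profile allowed by Theorem 5 (Theorem 10).

Section 2 discusses earlier work. All proofs are in Appendix B.

## 2 Related Works

Table 1 compares our guarantees with the closest ones.

| Algorithm | Knows | Assumption | Worst-case | Instance-dependent |
|---|---|---|---|---|
| Robust UCB (Bubeck et al., 2013a) | $\epsilon,u$ | none | $\widetilde O(\sigma_\theta K^\theta T^{1-\theta})$ | $H_\theta\log T$ |
| AdaR-UCB† (Genalti et al., 2024) | neither | 1 | $\widetilde O(\sigma_\theta K^\theta T^{1-\theta})$ | $H_\theta\log T$ |
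| VT-UCB (Do and Nguyen, 2026) | visibility constants | visibility | $\widetilde O(\sigma_\theta K^\theta T^{1-\theta})$ | $H_\theta\log T$ |
| AdaR-ETC (Genalti and Metelli, 2026) | $\epsilon$ | none | $\widetilde O(\sigma_\theta K^{\frac\theta{1+\theta}}T^{\frac1{1+\theta}})$ | polynomial in $T$ |
| **PadSum** | neither | 3 | $\sigma_\theta K^\theta T^{1-\theta}$ | not analyzed |
| **PowSum** | $\epsilon<1$ | 3 | $\sigma_\theta K^\theta T^{1-\theta}$ | $H_\theta$ |
| **Challenger**, minimax tuning | neither | 3 | $\widetilde O(\sigma_\theta KT^{1-\theta})$ | $\widetilde O(T^{1-2\theta})$ |

*Table 1: Regret bounds, up to factors depending on $\epsilon$. †The published bounds have a further term $\sum_i\Delta_i\log T/\mathbb P_{\nu_i}(X\ne0)$. Under Assumption 2, Hölder's inequality gives $\Delta_i\le|\mu_i|\le\sigma_\theta\mathbb P_{\nu_i}(X\neq0)^\theta$, so this term is at most $H_\theta\log T$.*

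Huang et al. (2022) and Chen et al. (2025) adapt under Assumption 1, also against adversaries. Tamás et al. (2024) assume symmetric rewards instead. Genalti and Metelli (2025) pose as an open problem whether some assumption is better than all others.

Without assumptions, logarithmic regret is impossible (Ashutosh et al., 2021). Genalti and Metelli (2026) determine the assumption-free trade-off. In our notation, worst-case regret $\sigma_\theta T^W$ and instance-dependent regret $T^D$ require $W+\theta D\ge1$. Theorem 5 identifies what knowing $\mu^*$ changes: the right-hand side becomes $1-\gamma$, where $\gamma$ is the order of the instance on which $D$ is measured.

The closest work on weakening Assumption 1 is that of Do and Nguyen (2026). They call a law *visible* if the mean carried by each rare event is controlled by the spread of the remaining rewards. Among classes of optimal laws that contain every point mass, visibility characterizes those admitting their instance-dependent benchmark. The class of zero-mean laws contains only one point mass, so that characterization does not cover it. It also lies in no visibility class, as the laws (3) in Appendix B show. Hence visibility is not necessary for the worst-case rate, nor for the rate $H_\theta$ at a known order.

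Work on bandits with a known optimal mean is discussed in Appendix A.

## 3 Lower Bounds for Adaptive Heavy-Tailed Bandits with a Known Optimal Mean

We first check that Assumption 3 leaves the non-adaptive benchmarks in place, apart from the factor $\log T$.

**Theorem 1 (Lower bound under Assumption 3, non-adaptive).** *Fix an order $\theta$, a scale $\sigma>0$ and $T\ge K$. For every algorithm, there is $\boldsymbol\nu\in\mathcal B_0$ with $\sigma_\theta(\boldsymbol\nu)\le\sigma$ and*
$$R_T(\boldsymbol\nu)\ge\tfrac1{12}\,\sigma K^\theta T^{1-\theta}\ge\tfrac14\,3^{-1/\theta}H_\theta(\boldsymbol\nu).$$

### 3.1 Negative Results about Adaptivity

Theorem 8 will attain the worst-case benchmark adaptively on $\mathcal B_0$. The next result shows that this guarantee cannot be extended to any optimal law with negative mean.

**Theorem 2 (Linear regret under Assumption 2).** *Fix an order $\theta$, a number $A\ge1$, and a law $\rho$ with mean $-a<0$ and $\|\rho\|_\theta<\infty$. Let $T\ge K(25A\|\rho\|_\theta/a)^{1/\theta}$. If an algorithm satisfies $R_T\le A\sigma_\theta K^\theta T^{1-\theta}$ on all of $\mathcal B_0$, then*
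$$R_T(\rho,\delta_{-2a},\dots,\delta_{-2a})\ge\tfrac12(25A)^{-1/\theta}\,aT .$$

Say that a class $\mathcal C$ of laws *supports adaptation* at order $\theta$ if some algorithm satisfies $R_T\le\sigma_\theta K^\theta T^{1-\theta+o(1)}$ uniformly over the instances with an optimal arm in $\mathcal C$.

**Corollary 3 (No weakest assumption).** *Fix $K\ge2$ and an order $\theta$. The zero-mean laws support adaptation, but they cease to do so if any single law with negative mean and finite $\|\cdot\|_\theta$ is added. In particular, no class supporting adaptation contains both the zero-mean and the truncated non-positive laws. Moreover, no class supporting adaptation contains all the others.*

For worst-case regret, this gives a negative answer to the question of Genalti and Metelli (2025). It also shows that the zero-mean class is maximal among classes of finite-scale laws allowed by Assumption 2.

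We now turn to instance-dependent regret.

**Theorem 4 (Instance-dependent lower bound, $\epsilon$-adaptive).** *Fix an order $\gamma$, a number $L\ge1$ and $T\ge4L$. Suppose an algorithm satisfies $R_T\le LH_\gamma$ on all of $\mathcal B_0$. Then some instance in $\mathcal B_0$, with rewards in $[-1,1]$ and smallest positive gap $\Delta=T^{-\gamma}/(24L)$, has*
$$R_T\ge\frac{T^{1-\gamma}}{96L}=\tfrac14(24L)^{-1/\gamma}\,\Delta^{1-1/\gamma}.$$

On this instance, $H_\theta\le K\Delta^{1-1/\theta}$. For $\theta>\gamma$ and polylogarithmic $L$, this is polynomially smaller than the regret. So no algorithm attains $H_\theta\,\mathrm{polylog}\,T$ on $\mathcal B_0$ at two different orders.

### 3.2 The Attainable Regret Exponents

Fix $K\ge2$. The *worst-case* and *instance-dependent exponents* of an algorithm are
$$w(\theta)=\limsup_{T\to\infty}\frac1{\log T}\log\sup_{\substack{\boldsymbol\nu\in\mathcal B_0\\0<\sigma_\theta<\infty}}\frac{R_T(\boldsymbol\nu)}{\sigma_\theta(\boldsymbol\nu)},\qquad d(\gamma)=\sup_{\substack{\boldsymbol\nu\in\mathcal B_0\\ \sigma_\gamma<\infty}}\limsup_{T\to\infty}\frac{\log(1+R_T(\boldsymbol\nu))}{\log T}.$$
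In $d$, the instance is fixed before $T$ grows, so constants may depend on it in any way.

**Theorem 5 (Characterization of the attainable exponents).** *Let $W,D:(0,\frac12]\to[0,1]$ be arbitrary functions. There is an algorithm with $w\le W$ and $d\le D$ if and only if, for all orders $\theta$ and $\gamma$,*
$$W(\theta)\ge1-\theta\qquad\text{and}\qquad W(\theta)+\theta D(\gamma)\ge1-\gamma. \tag{1}$$
*When it exists, the algorithm can be taken anytime.*

Under Assumption 1, the exponents $W(\theta)=1-\theta$ and $D\equiv0$ are attainable together. Under Assumption 3, each is attainable, but they exclude one another.

- Keeping $W(\frac12)=\frac12$ forces $D(\theta)\ge1-2\theta=\frac{1-\epsilon}{1+\epsilon}$. The pair $W(\theta)=1-\theta$, $D(\theta)=1-2\theta$ satisfies (1), so this is the exact price of minimax adaptivity.
- Keeping $D\equiv0$ forces $W\equiv1$. The worst-case regret is then almost linear even with finite variance.

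Theorem 5 is unchanged if we also impose the inequalities of Assumption 1 for all $M\le M_0$, for any finite $M_0$. Indeed, the optimal laws in its proof have mean zero and can be rescaled to put no mass on $[-M_0,M_0]$. Thus no bounded range of thresholds yields both guarantees of AdaR-UCB.

## 4 Running Sums with Independent Copies

Let $Y_1,Y_2,\dots$ be i.i.d. with mean zero and $\mathbb E|Y_1|^{1+\epsilon}\le s^{1+\epsilon}$. Let $S_n=Y_1+\dots+Y_n$ and $\theta=\epsilon/(1+\epsilon)$. The first normalization below uses neither $\epsilon$ nor $s$.

**Lemma 6 (Padded averages).** *For $\epsilon\in(0,1]$ and all $m,x>0$,*
$$\mathbb P\Big(\sup_{n\ge0}\frac{|S_n|}{n+m}>x\Big)\le\frac{8s\,m^{-\theta}}x .$$

The second is the classical maximal form of the Marcinkiewicz–Zygmund law, with an explicit constant.

**Lemma 7 (Power-normalized sums).** *For $\epsilon\in(0,1)$ and all $z>0$,*
$$\mathbb P\Big(\sup_{n\ge1}\frac{|S_n|}{n^{1-\theta}}>z\Big)\le\frac9{1-\epsilon}\Big(\frac sz\Big)^{1+\epsilon}.$$

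These tail bounds are too weak to control expected regret directly. We therefore split every arm into $k$ *copies*, each keeping its own rewards. The analysis needs only one copy of the optimal arm to behave well, which raises the tail bounds to the power $k$.

## 5 Adaptive Approaches Matching the Lower Bounds

### 5.1 The Algorithms

The first two algorithms are anytime and store one sum and one counter per copy.

> **Algorithm 1: PadSum and PowSum.**
> 1. Make $k$ copies of each arm. Set $S_c=N_c=0$ for each copy $c$.
> 2. In round $t$, select a copy $c$ with the largest index and pull its arm. Add the reward to $S_c$ and add one to $N_c$.
>
> **PadSum**$(\beta)$, for $\beta\in(0,1]$, uses $k=2$ and the index $S_c\big/\big(N_c+\frac{\beta t}{2K}\big)$.
>
> **PowSum**$(\epsilon)$, for $\epsilon\in(0,1)$, uses $k=\lceil2/\epsilon\rceil$ and the index $S_c/N_c^{1-\theta}$, read as $0$ if $N_c=0$.

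PadSum plays greedily after adding a growing number of fictitious zero rewards to every copy.

The third algorithm takes a target profile $W$ with $1-\theta\le W(\theta)\le1$. Define
$$\phi(n,m)=2\inf_{\theta\in(0,1/2]}n^\theta m^{W(\theta)-1},\qquad \ell=\lceil2+32\log T\rceil .$$
Let $N_i$ be the current number of pulls of arm $i$, and let $\widehat\mu_i$ be the median of means of its rewards, computed with $\lfloor1+16\log T\rfloor$ blocks.

> **Algorithm 2: Challenger$(W)$.**
> 1. Pull each arm $\ell^2$ times, stopping if the horizon is reached.
> 2. In each later round, let the *leader* be $i\in\arg\max_j\widehat\mu_j$.
> 3. Call $j$ a *challenger* if $\widehat\mu_i<0$ and $|\widehat\mu_j|\,\phi(N_j,N_i)<|\widehat\mu_i|$.
> 4. Pull a challenger if there is one. Otherwise pull the leader.

Challenger explores only when the leader falls short of the known optimal mean, and the size of that shortfall determines how much.

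### 5.2 Regret Analysis

**Theorem 8 (Worst-case regret of PadSum).** *Under Assumption 2, for every order $\theta$ and every $T\ge1$, PadSum$(\beta)$ satisfies*
$$R_T\le\beta\,|\mu^*|\,T+138\,\sigma_\theta\,(K/\beta)^\theta\,T^{1-\theta}.$$

With $\beta=1$ and $\mu^*=0$, this matches Theorem 1 up to a universal constant, for all $(\epsilon,u)$ at once. For general $\beta$, apply Theorem 2 with $A=138\beta^{-\theta}$. It shows that the first term cannot be reduced by more than a factor depending on $\theta$ while the second is kept. This answers Research Question 1.

**Theorem 9 (Bounded regret of PowSum).** *Let $\epsilon\in(0,1)$, $\theta=\epsilon/(1+\epsilon)$ and $C_\epsilon=2\lceil2/\epsilon\rceil\big(36/(1-\epsilon)\big)^{1/\epsilon}$. Under Assumption 3, for every $T\ge1$, PowSum$(\epsilon)$ satisfies*
$$R_T\le\min\big\{C_\epsilon H_\theta,\ \ 2C_\epsilon^\theta\,\sigma_\theta K^\theta T^{1-\theta}\big\}.$$

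Both bounds match Theorem 1 up to factors depending on $\epsilon$, so knowing $u$ would not improve either rate. By Theorem 4, the knowledge of $\epsilon$ cannot be removed.

**Theorem 10 (Regret of Challenger).** *Under Assumption 3, for $T\ge2$, Challenger$(W)$ has the following properties.*

1. *For every order $\theta$, $R_T\le77K\ell^2\sigma_\theta T^{W(\theta)}$.*
2. *If $W$ and $D$ are as in Theorem 5 and satisfy (1), then every fixed instance with $\sigma_\gamma<\infty$ has $R_T=O(T^{D(\gamma)}\log^2T)$.*

The algorithm does not use $D$, so it attains the smallest instance-dependent exponent compatible with $W$ at every order simultaneously. Together with Theorems 4, 5 and 9, this answers Research Question 2 under Assumption 3.

## 6 Conclusions

We studied what remains of $(\epsilon,u)$-adaptivity when truncated non-positivity is reduced to its zero threshold. In the equality case, worst-case adaptation needs no condition on the tails. Instance-dependent adaptation to $u$ remains possible, adaptation to $\epsilon$ does not, and the inequalities (1) describe all attainable exponents.

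Two questions remain. Theorem 5 concerns exponents of $T$ for fixed $K$, and the joint dependence on $K$ is open. Also, Theorem 9 excludes $\epsilon=1$, where the law of the iterated logarithm invalidates Lemma 7.

## Appendix A. Additional Related Works

### A.1 Bandits with a Known Optimal Mean

Bounded regret with side information on $\mu^*$ goes back to Lai and Robbins (1984). For subgaussian rewards, see Bubeck et al. (2013b) and Garivier et al. (2019). With exponent $\frac12$ and no copies, the index of PowSum is essentially the GCL\* rule of Salomon and Audibert (2011). A known optimal value is also known to help model selection, because it makes regret observable (Abbasi-Yadkori et al., 2020). The padding in PadSum is a time-varying form of optimistic initialization.

### A.2 Lower-Bound Techniques

Hiding a mean in a rare atom is the device of Bubeck et al. (2013a), Hadiji and Stoltz (2023) and Genalti et al. (2024). Do and Nguyen (2026) compare a law with its restriction to a likely set, as we do for Theorem 5. Pairs of instances with equal optimal means and very different gaps appear in Bubeck et al. (2013b). Placing widely separated scales in one fixed law is a standard route to individual lower bounds in statistics.

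## Appendix B. Proofs and Derivations

### B.1 Lower Bounds

Suppose two instances $\boldsymbol\omega$ and $\boldsymbol\nu$ differ only in arm $j$, with $\nu_j=(1-\eta)\omega_j+\eta\kappa$ for some law $\kappa$. Run the algorithm on both with the same randomness and the same rewards, except that on $\boldsymbol\nu$ each reward of arm $j$ is independently replaced, with probability $\eta$, by a draw from $\kappa$. Given the run on $\boldsymbol\omega$, the two runs differ with probability at most $\eta N_j(T)\le\eta T$. Hence, for every arm $i$,
$$(1-\eta T)\,\mathbb E_{\boldsymbol\omega}N_i(T)\le\mathbb E_{\boldsymbol\nu}N_i(T)\le\mathbb E_{\boldsymbol\omega}N_i(T)+T\eta\,\mathbb E_{\boldsymbol\omega}N_j(T). \tag{2}$$

For real $b>0$ and $n\ge1$, define
$$\lambda_{b,n}=\Big(1-\frac1{4n}\Big)\delta_{-b}+\frac1{4n}\,\delta_{(4n-1)b}. \tag{3}$$
This law has mean zero. By the triangle inequality, $\|\lambda_{b,n}\|_\theta\le b+b(4n)^\theta\le3bn^\theta$ at every order $\theta$.

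**Lemma 11 (Hiding the optimal arm).** *Suppose all means in $\boldsymbol\omega$ are at most $-a<0$, and $\omega_j=\delta_{-b}$. Suppose $1\le n\le T/2$ and $\mathbb E_{\boldsymbol\omega}N_j(T)\le n$. Let $\boldsymbol\nu'$ be $\boldsymbol\omega$ with arm $j$ replaced by $\lambda_{b,n}$. Then $\boldsymbol\nu'\in\mathcal B_0$ and $R_T(\boldsymbol\nu')\ge aT/4$.*

**Proof.** In $\boldsymbol\nu'$, arm $j$ has mean zero and every other arm has gap at least $a$. By (2) with $\eta=1/(4n)$, we have $\mathbb E_{\boldsymbol\nu'}N_j(T)\le n+T/4\le3T/4$. ∎

**Proof of Theorem 1.** Let $n=T/K$ and $b=\sigma/(3n^\theta)$. In $\boldsymbol\omega=(\delta_{-b},\dots,\delta_{-b})$, some arm has at most $n$ expected pulls. Lemma 11 with $a=b$ gives $\boldsymbol\nu'\in\mathcal B_0$ with scale at most $\sigma$ and regret at least $bT/4=\sigma K^\theta T^{1-\theta}/12$. Finally, $H_\theta(\boldsymbol\nu')\le(K-1)\,b\,3^{1/\theta}n\le3^{1/\theta}bT$. ∎

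**Proof of Theorem 2.**

*Base instance.* Let $\boldsymbol\omega=(\rho,\delta_{-2a},\dots,\delta_{-2a})$ and $n=(T/K)(25A)^{-1/\theta}$. Then $n\le T/2$, and the condition on $T$ gives $n^\theta\ge\|\rho\|_\theta/a\ge1$.

*Alternative instance.* Suppose $\mathbb E_{\boldsymbol\omega}N_j(T)\le n$ for some $j\ge2$. Lemma 11 gives $\boldsymbol\nu'\in\mathcal B_0$ with $\sigma_\theta(\boldsymbol\nu')\le6an^\theta$. The assumed guarantee then implies
$$\frac{aT}4\le R_T(\boldsymbol\nu')\le6Aa\,n^\theta K^\theta T^{1-\theta}=\frac{6aT}{25},$$
a contradiction. So every arm $j\ge2$ has more than $n$ expected pulls. Each has gap $a$, and therefore $R_T(\boldsymbol\omega)\ge(K-1)an\ge\frac12(25A)^{-1/\theta}aT$. ∎

**Proof of Corollary 3.** The zero-mean laws support adaptation by Theorem 8. Suppose they still do after adding a law $\rho$ with mean $-a<0$ and finite scale. Theorem 2 applies for large $T$ with $A=T^{o(1)}$. It gives regret $T^{1-o(1)}$ on the fixed instance $(\rho,\delta_{-2a},\dots,\delta_{-2a})$, contradicting the guarantee $T^{1-\theta+o(1)}$ on that instance.

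The second claim follows because $\delta_{-1}$ is truncated non-positive. For the last claim, the laws with mean $-1$ also support adaptation, by Theorem 8 applied to shifted rewards, and they include $\delta_{-1}$. ∎

**Proof of Theorem 4.**

*Base instance.* Let $b=1/(8L)$, so that $\Delta=bT^{-\gamma}/3$, and let $\boldsymbol\nu=(\lambda_{\Delta,T},\delta_{-b},\dots,\delta_{-b})\in\mathcal B_0$. Since $\|\lambda_{\Delta,T}\|_\gamma\le b$, we have $\sigma_\gamma(\boldsymbol\nu)=b$ and $H_\gamma(\boldsymbol\nu)=(K-1)b$. By the assumed guarantee, $\mathbb E_{\boldsymbol\nu}N_j(T)\le L$ for some $j\ge2$.

*Intermediate instance.* Let $\boldsymbol\omega=(\delta_{-\Delta},\delta_{-b},\dots,\delta_{-b})$. It lies outside $\mathcal B_0$, and we use no guarantee on it. By (2) with $\eta=1/(4T)$, we have $\mathbb E_{\boldsymbol\omega}N_j(T)\le4L/3$.

*Alternative instance.* Apply Lemma 11 with $a=\Delta$ and $n=2L\le T/2$. The resulting instance has rewards in $[-b,(8L-1)b]\subseteq[-1,1]$, smallest positive gap $\Delta$, and regret at least $\Delta T/4$. Both expressions in the theorem equal $\Delta T/4$. ∎

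**Proof of Theorem 5.** Sufficiency follows from Theorem 10. Restarting Challenger on horizons $2,4,8,\dots$ makes it anytime and preserves the bounds on the exponents.

For necessity, suppose $w\le W$ and $d\le D$. Theorem 1 gives $W(\theta)\ge1-\theta$. This implies the second inequality of (1) when $D(\gamma)=1$. So fix $\theta$ and $\gamma$ with $D(\gamma)<1$, and take any $D'\in(D(\gamma),1)$.

*Base instance.* Let $T_1=4$ and $T_{k+1}=2^{T_k}$. Put $\eta_k=1/(8T_k)$ and $a_k=k^{-2}T_k^{-\gamma}$, and define
$$\rho=\Big(1-\sum_{k\ge1}\eta_k\Big)\delta_{-c}+\sum_{k\ge1}\eta_k\,\delta_{a_k/\eta_k},$$
where $c>0$ makes the mean zero. With $p=1/(1-\gamma)$ we have $\gamma p=p-1$, so
$$\sum_k\eta_k(a_k/\eta_k)^p=8^{p-1}\sum_kk^{-2p}<\infty .$$
Thus $\boldsymbol\nu=(\rho,\delta_{-1},\dots,\delta_{-1})$ is a fixed instance in $\mathcal B_0$ with $\sigma_\gamma<\infty$. Since $d(\gamma)<D'$, for all large $T$,
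$$\mathbb E_{\boldsymbol\nu}N_2(T)\le R_T(\boldsymbol\nu)\le\tfrac34T^{D'}.$$

*Intermediate instance.* Take $T=T_k$ with $k$ large. Obtain $\rho_k$ from $\rho$ by deleting the components indexed by $l\ge k$ and renormalizing. The deleted mass is $\sum_{l\ge k}\eta_l\le1/(4T)$. The deleted components contribute at least $a_k$ to the mean, so $\rho_k$ has mean at most $-a_k$. Its support lies in $[-c,8T_{k-1}]=[-c,8\log_2T]$. For $\boldsymbol\omega=(\rho_k,\delta_{-1},\dots,\delta_{-1})$, inequality (2) gives $\mathbb E_{\boldsymbol\omega}N_2(T)\le T^{D'}$.

*Alternative instance.* Apply Lemma 11 with $a=a_k\le1$, $b=1$ and $n=T^{D'}\le T/2$. It gives $\boldsymbol\nu'\in\mathcal B_0$ with
$$\frac{R_T(\boldsymbol\nu')}{\sigma_\theta(\boldsymbol\nu')}\ge\frac{T^{1-\gamma}}{4k^2\max\{c,\ 8\log_2T,\ 3T^{\theta D'}\}} .$$
Since $k\le\log_2T_k$, letting $k\to\infty$ gives $w(\theta)\ge1-\gamma-\theta D'$. Finally, let $D'$ decrease to $D(\gamma)$. ∎

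### B.2 Running Sums

Write $p=1+\epsilon$, so that $1/p=1-\theta$. Besides Doob's maximal inequality, we use two classical facts about partial sums $S_n$ of independent centered variables $Y_j$.

- For $1\le p\le2$, $\ \mathbb E|S_n|^p\le2\sum_{j\le n}\mathbb E|Y_j|^p$ (von Bahr and Esseen, 1965).
- For positive non-decreasing $c_n$, $\ \mathbb P(\sup_n|S_n|/c_n>x)\le x^{-2}\sum_n\mathrm{Var}(Y_n)/c_n^2$ (Hájek and Rényi, 1955).

**Proof of Lemma 6.** The sequence $S_n$ is a martingale and $S_n/n$ is a reversed martingale. If $m<1$, the supremum is at most $\sup_{n\ge1}|S_n|/n$, and Doob's inequality bounds the probability by $s/x\le sm^{-\theta}/x$.

If $m\ge1$, let $h=\lceil m\rceil\le2m$. The supremum is at most the larger of $\max_{n\le h}|S_n|/m$ and $\sup_{n\ge h}|S_n|/n$. Applying Doob's inequality to each bounds the probability by $2\,\mathbb E|S_h|/(mx)$. Finally, $\mathbb E|S_h|\le(2h)^{1/p}s\le4sm^{1-\theta}$. ∎

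**Proof of Lemma 7.** Let $r=(s/z)^p$. We may assume $r\le1/9$. Put $Y_n'=Y_n\mathbb 1_{\{|Y_n|\le zn^{1/p}\}}$. Then $\sum_n\mathbb P(Y_n\ne Y_n')\le r$. Since the $Y_n$ are centered,
$$\Big|\sum_{j\le n}\mathbb EY_j'\Big|\le\sum_{j\le n}s^p(zj^{1/p})^{1-p}\le p\,r\,z\,n^{1/p}\le\frac z2\,n^{1/p}.$$
For every $y>0$, comparison with an integral gives $\sum_{n\ge y}n^{-2/p}\le\frac2{2-p}y^{1-2/p}$. By the Hájek–Rényi inequality,
$$\mathbb P\Big(\sup_n\frac{|\sum_{j\le n}(Y_j'-\mathbb EY_j')|}{n^{1/p}}>\frac z2\Big)\le\frac4{z^2}\,\mathbb E\Big[Y_1^2\sum_{n\ge1}n^{-2/p}\,\mathbb 1_{\{n\ge|Y_1/z|^p\}}\Big]\le\frac{8r}{2-p}.$$
The total probability is at most $r+8r/(2-p)\le9r/(1-\epsilon)$. ∎

### B.3 Regret Analysis

We give each copy (each arm, for Challenger) its own infinite i.i.d. reward sequence, independent of the others. We write $\sigma=\sigma_\theta(\boldsymbol\nu)$ and $p=1/(1-\theta)$. The bounds are trivial unless $0<\sigma<\infty$.

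**Proof of Theorem 8.** Let $a=-\mu^*\ge0$ and $m_t=\beta t/(2K)$. For each of the two copies of a fixed optimal arm, form $\sup_{n\ge0}|\widetilde S_n|/(n+m_t)$, where $\widetilde S_n$ is the sum of its first $n$ centered rewards. Let $V_t$ be the smaller of these two independent variables. Then $V_t$ is non-increasing in $t$, and $m_tV_t$ is non-decreasing. By Lemma 6 with $s=2\sigma$,
$$\mathbb EV_t\le\int_0^\infty\min\big\{1,(16\sigma m_t^{-\theta}/x)^2\big\}\,dx=32\,\sigma m_t^{-\theta}. \tag{4}$$

After $n$ pulls, an optimal copy has index $(\widetilde S_n-an)/(n+m_t)$. So in round $t$, one of the two has index at least $-a-V_t$, and hence so does the selected copy.

For each copy $c$ that is ever selected, let $t_c\le T$ be the last round in which this happens. Its final sum and counter satisfy
$$-S_c\le(N_c+m_{t_c})(a+V_{t_c})+|X_{t_c}| .$$
We sum over these copies, of which there are at most $2K$, and bound each part.

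- We have $\sum_c(N_c+m_{t_c})\,a\le(1+\beta)aT$.
- Copy $c$ is selected only in rounds $t\le t_c$, and $V_t$ is non-increasing, so $\sum_cN_cV_{t_c}\le\sum_{t\le T}V_t$.
- Since $m_tV_t$ is non-decreasing, $\sum_cm_{t_c}V_{t_c}\le2Km_TV_T\le TV_T$.
- The rounds $t_c$ are distinct, so Hölder's inequality gives $\sum_c|X_{t_c}|\le(2K)^\theta(\sum_{t\le T}|X_t|^p)^{1/p}$. By Jensen's inequality, its expectation is at most $\sigma(2K)^\theta T^{1-\theta}$.

Now $R_T=-aT-\mathbb E\sum_cS_c$. Using (4) and $\sum_{t\le T}t^{-\theta}\le2T^{1-\theta}$,
$$R_T\le\beta aT+(64+32+1)\,\sigma(2K/\beta)^\theta T^{1-\theta}.$$
The claim follows from $97\sqrt2<138$. ∎

**Proof of Theorem 9.** For each of the $k$ copies of a fixed optimal arm, form $\sup_{n\ge1}|S_n|/n^{1-\theta}$, and let $Z$ be the smallest of these variables. In every round, the selected copy has index at least $-Z$.

Define $B\ge1$ by $B^p=9/(1-\epsilon)$, and let $U=(Z/(B\sigma))^{1/\theta}$. Since $p\theta=\epsilon$, Lemma 7 gives $\mathbb P(U>x)\le x^{-k\epsilon}\le x^{-2}$ for $x\ge1$. Therefore
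$$\mathbb E(Z+\sigma)^{1/\theta}\le(2B\sigma)^{1/\theta}\,\mathbb E\max\{1,U\}\le2\Big(\frac{36}{1-\epsilon}\Big)^{1/\epsilon}\sigma^{1/\theta}. \tag{5}$$

Now fix a copy of a suboptimal arm $i$, with rewards $\xi_1,\xi_2,\dots$ and partial sums $S_n$. It is selected at most
$$\tau=\min\big\{T,\ \inf\{n\ge1:S_n<-Zn^{1-\theta}\}\big\}$$
times. Condition on $Z$, which is independent of these rewards. Then $\tau$ is a bounded stopping time, and $-S_\tau\le Z\tau^{1-\theta}+|\xi_\tau|$. Let $y=\mathbb E[\tau\mid Z]$. Wald's identity and Jensen's inequality give
$$\Delta_i\,y=\mathbb E[-S_\tau\mid Z]\le Zy^{1-\theta}+\Big(\mathbb E\Big[\sum_{n\le\tau}|\xi_n|^p\ \Big|\ Z\Big]\Big)^{1/p}\le(Z+\sigma)\,y^{1-\theta}.$$
So $y\le((Z+\sigma)/\Delta_i)^{1/\theta}$. Summing over the $k$ copies and using (5), we get $\mathbb EN_i(T)\le C_\epsilon(\sigma/\Delta_i)^{1/\theta}$, which proves the first bound.

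For the second, put $\Delta=\sigma(C_\epsilon K/T)^\theta$. Arms with gap at most $\Delta$ contribute at most $\Delta T$. The others contribute at most $KC_\epsilon\Delta(\sigma/\Delta)^{1/\theta}=\Delta T$. ∎

**Proof of Theorem 10.** We use Lemma 2 of Bubeck et al. (2013a). Take $n\ge16\log(e^{1/8}/\delta)$ i.i.d. samples with mean $\mu$ and $\mathbb E|X-\mu|^p\le v$. Their median of means with $\lfloor8\log(e^{1/8}/\delta)\rfloor$ blocks exceeds
$$\mu+(12v)^{1/p}\Big(\frac{16\log(e^{1/8}/\delta)}n\Big)^\theta$$
with probability at most $\delta$, and the symmetric bound holds below $\mu$.

Take $\delta=T^{-2}$, $v=(2\sigma)^p$ and $s=24\sigma\ell^\theta$. A union bound over arms and sample sizes shows that, with probability at least $1-2K/T$, all estimates computed after the initialization satisfy
$$|\widehat\mu_j+\Delta_j|\le sN_j^{-\theta}. \tag{6}$$
All gaps are at most $\sigma$, so the failure of (6) contributes at most $2K\sigma$ to the regret. We work on the event that (6) holds.

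Since $W(\theta)\ge1-\theta$ at every order, $\phi(n,m)\ge2\min\{1,n/m\}$. If $j$ challenges the leader $i$, then $\widehat\mu_j\le\widehat\mu_i<0$, so $\phi(N_j,N_i)<1$. It follows that
$$N_j<N_i\qquad\text{and}\qquad N_j|\widehat\mu_j|\le\tfrac12N_i|\widehat\mu_i| . \tag{7}$$

*Part I: Worst-case bound.* Let $Q=\max_j\Delta_jN_j(T)$, and assume $Q>0$. Let $j$ attain the maximum and consider its last pull. If this occurs during the initialization, then $Q\le\ell^2\sigma$. Otherwise, with counters and estimates taken just before that pull, (6) gives
$$Q\le\sigma+sT^{W(\theta)}-N_j\widehat\mu_j .$$
There are three cases.

- If $\widehat\mu_j\ge0$, then $Q\le\sigma+sT^{W(\theta)}$.
- If $j$ is the leader and $\widehat\mu_j<0$, then there is no challenger. In particular, an optimal arm $*$ satisfies
$$|\widehat\mu_j|\le|\widehat\mu_*|\,\phi(N_*,N_j)\le sN_*^{-\theta}\cdot2N_*^\theta N_j^{W(\theta)-1}.$$
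Hence $Q\le\sigma+3sT^{W(\theta)}$.
- If $j$ challenges the leader $i$, then (7) and (6) give $N_j|\widehat\mu_j|\le\frac12(Q+sT^{W(\theta)})$. Hence $Q\le2\sigma+3sT^{W(\theta)}$.

In all cases $Q\le75\ell^2\sigma T^{W(\theta)}$. Multiplying by $K$ and adding $2K\sigma$ proves the first claim.

*Part II: Instance-dependent bound.* Fix an instance with $\sigma_\gamma<\infty$ and smallest positive gap $\Delta$. Use (6) at order $\gamma$, so that $s=24\sigma_\gamma\ell^\gamma\ge\Delta$. After the initialization, all estimation errors are at most $24\sigma_\gamma\ell^{-\gamma}$, which is below $\Delta/2$ for large $T$. The leader is then always optimal, and a suboptimal arm $j$ is pulled only as a challenger.

At such a pull, let $n=N_j$ and $m=N_i\le T$. We have $|\widehat\mu_j|\ge\Delta/2$ and $|\widehat\mu_i|\le sm^{-\gamma}$. By the definitions of a challenger and of $\phi$, some order $\theta$ satisfies
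$$n^\theta m^{W(\theta)-1}<(s/\Delta)\,m^{-\gamma}. \tag{8}$$

- If $\theta\ge\gamma$, then (8) and (1) give $n^\theta<(s/\Delta)\,m^{\theta D(\gamma)}$. So $n\le(s/\Delta)^{1/\gamma}\,T^{D(\gamma)}$.
- If $\theta<\gamma$, then $n<m$ by (7), and so $(n/m)^\gamma\le(n/m)^\theta\le n^\theta m^{W(\theta)-1}$. By (8), $n\le(s/\Delta)^{1/\gamma}$.

Since $(s/\Delta)^{1/\gamma}=(24\sigma_\gamma/\Delta)^{1/\gamma}\ell$, each suboptimal arm is pulled at most
$$\ell^2+1+(24\sigma_\gamma/\Delta)^{1/\gamma}\,\ell\,T^{D(\gamma)}$$
times. This proves the second claim. ∎
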